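# Multiaccurate Proxies and the Predictive Value of Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy for a sensitive feature should let downstream learners, who never see that feature, compute group error rates on many prediction tasks. Diana et al. showed how to learn such a proxy provided that one exists. We ask *when one exists*, and find that the answer depends on how useful the sensitive feature is for prediction. Let $V$ be the largest gain in Bayes accuracy that the feature offers on a mixture of the downstream tasks, and let $U$ be the least mean squared error with which it can be predicted. The least bias that one proxy can achieve on all tasks and all classifiers lies between $V$ and $O(\sqrt{VU\log(1/U)})$, however many tasks there are. Both the square root and the logarithm are necessary. We also show that existence within any convex proxy class can be checked one mixture at a time, and we give an oracle-efficient proxy learner that needs no proxy class.

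## 1 Introduction

In the fairness pipeline of Diana, Gill, Kearns, Kenthapadi, Roth and Sharifi-Malvajerdi [1], a Proxy Learner (PL) observes a sensitive feature $z$ and publishes a function $\hat z(x)$ of the other features. Downstream Learners (DLs), each with its own label $y$, use $\hat z$ in place of $z$ when they equalize error rates across groups. This works if $\hat z$ is multiaccurate on the error regions of their classifiers.

An error region depends on $y$, which the proxy cannot read, so these constraints may be infeasible. The learning theorems of [1] assume that the convex hull of a given class contains a perfect proxy. The one sufficient condition offered for equal error fairness is that $y$ and $z$ be independent given $x$. Yet fairness is often a concern because outcomes depend on $z$ in ways that $x$ does not record. *For which families of tasks is there a proxy at all?*

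Conditional independence is not the answer, and neither is the predictability of $z$. Let $x$ and $z$ be independent fair bits. Let $y$ be positive when $x=z$ and a fair coin otherwise. Then $\hat z(x)=x$ is independent of $z$, yet it gives the exact error rate of every classifier on the group $z=1$. The conditional expectation $\mathbb E[z\mid x]$ does not.

### 1.1 Our Model and Results

The *value* of $z$ for a task is the amount by which the Bayes error falls when the classifier may read $z$. Let $V$ be the largest value over mixtures of the downstream tasks, where a mixture may also flip labels. Let $A$ be the least multiaccuracy error, or *bias*, of a single proxy on all tasks and all classifiers. Let $U=\mathbb E[(z-\mathbb E[z\mid x])^2]$.

1. **Existence.** We prove that
$$V\le A\le 92\sqrt{VU\ln(1/U)}$$
for every distribution and every family of tasks (Theorem 1). Neither the square root nor the logarithm can be removed (Theorem 2).

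2. **Restricted proxies.** Suppose each mixture has its own proxy of bias $B$ in a closed convex class. Then one member of the class has bias $\tilde O(\sqrt B)$ on all tasks (Theorem 3). This covers the normalization used in [1].

3. **Learning.** An oracle-efficient algorithm either returns a proxy, or finds a mixture on which a classifier that reads $z$ beats the PL's chosen learner that does not (Theorem 4). It assumes no proxy class and no model of $\mathbb E[z\mid x]$.

The lower bound $V\le A$ is elementary, but it has a consequence for the pipeline. If the DL's class contains a Bayes classifier and a good proxy exists, then no fairness constraint can appreciably help any group (Claim 1). The upper bound is the main result. It turns a condition on one prediction problem at a time into one function that serves them all.

### 1.2 Related Work

The closest work is [1], whose existence claim for conditionally independent labels is a special case of $V=0$. Chen et al. [2] compute the bias of the particular proxy $\mathbb E[z\mid x]$. Awasthi et al. [3] observe that the best predictor of $z$ need not be the best proxy. Later work bounds or corrects the error of a given proxy, using independence assumptions or its accuracy in predicting $z$ [4, 5, 6]. We know of no earlier necessary and sufficient condition for a family of tasks to share a proxy.

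The value of $z$ is a version of the benefit of decoupling studied in [7, 8]. Martinez, Bertran and Sapiro [9] note that conditional independence removes all trade-offs between groups. Claim 1 draws the same conclusion from the existence of any proxy, using the standard fact that reweighting $x$ preserves Bayes optimality. Mittelstadt, Wachter and Russell [10] discuss the resulting "levelling down." Liu, Simchowitz and Hardt [11] bound calibration gaps by the square root of an excess risk under strongly convex losses. For those losses, zero value means conditional independence. For classification error it does not, and the right proxy need not predict $z$.

In functional analysis, Oikhberg and Tradacete [12] show that an almost band-preserving operator on $L_1$ is close to a multiplication operator, with a linear bound. Theorem 1 has a similar form, but its hypothesis concerns only the span of the tasks, and a linear bound is false.

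Our tools are stable random projections [13] and uniform convexity [14]. The algorithm uses the update rule of multiaccuracy boosting [15], with tests in the style of decision calibration [16].

## 2 Model and Preliminaries

Individuals $(x,z)\in\mathcal X\times\{0,1\}$ are drawn from a distribution $\mathcal P$. Write
$$\mu=\mathbb E[z]\in(0,1),\qquad p(x)=\mathbb E[z\mid x],\qquad U=\mathbb E[p(1-p)]\le 1/4 .$$
With $K$ groups, our results apply to each membership bit separately, as do those of [1]. All functions are measurable.

Labels are $\pm1$. A *task* is given by its conditional mean $f(x,z)=\mathbb E[y\mid x,z]\in[-1,1]$. Put
$$a_f=\mathbb E[zy\mid x]=p\,f(x,1),\qquad b_f=(1-p)f(x,0),\qquad c_f=a_f+b_f=\mathbb E[y\mid x].$$

A *mixture* of a family $\mathcal F$ is a finite sum $f_\lambda=\sum_j\lambda_jf_j$ with $f_j\in\mathcal F$ and $|\lambda|_1:=\sum_j|\lambda_j|\le1$. To draw its label, use task $j$ with probability $|\lambda_j|$ and flip the result if $\lambda_j<0$. With the remaining probability, toss a fair coin.

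A classifier is a map $h:\mathcal X\to[-1,1]$, the mean of a possibly randomized prediction. Its error is $\mathrm{err}(h)=\frac12-\frac12\mathbb E[hy]$, and its error on the group is $\mathrm{err}_1(h)=\frac12-\mathbb E[zhy]/(2\mu)$. We call such classifiers *blind*. An *aware* classifier is a pair $(h^0,h^1)$ that predicts $h^z(x)$.

**Definition 1 (Proxy [1]).** A bounded $\hat z\ge0$ with positive mean is an *$\alpha$-proxy* for $(\mathcal H,\mathcal F)$ if, for all $h\in\mathcal H$ and $f\in\mathcal F$,
$$\left|\mathrm{err}_1(h)-\Big(\frac12-\frac{\mathbb E[\hat zhy]}{2\,\mathbb E[\hat z]}\Big)\right|\le\alpha .$$

**Claim 1 (Levelling Down).** Suppose an $\alpha$-proxy exists for $(\mathcal H,\{f\})$, and let $h^*=\operatorname{sign}c_f$ be a blind Bayes classifier.

1. If $h^*\in\mathcal H$, then $\mathrm{err}_1(h)\ge\mathrm{err}_1(h^*)-2\alpha$ for every $h\in\mathcal H$.
2. If $\alpha=0$ and $\mathcal H$ consists of all affine threshold functions on $\mathbb R^d$, then $\mathrm{err}_1(h)\ge\mathrm{err}_1(h^*)$ for every classifier $h$.

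*Proof.* The classifier $h^*$ maximizes $h(x)c_f(x)$ at each $x$. Since $\hat z\ge 0$, it maximizes $\mathbb E[\hat zhy]$, which gives part 1.

In part 2, the signed measure $(a_f/\mu-\hat zc_f/\mathbb E\hat z)\,d\mathcal P_{\mathcal X}$ vanishes on all halfspaces. Its one-dimensional projections vanish, so its Fourier transform does, and the measure is zero. Thus $\hat z$ is a $0$-proxy for all classifiers, and part 1 applies. ∎

It is convenient to treat the numerator and denominator of Definition 1 separately.

**Definition 2 (Bias).** For $g:\mathcal X\to[0,1]$, let
$$\mathrm{bias}_{\mathcal H}(g,f)=\sup_{h\in\mathcal H}\big|\mathbb E[(z-g)hy]\big| .$$
When $\mathcal H$ contains all classifiers we drop the subscript, and then $\mathrm{bias}(g,f)=\mathbb E|a_f-gc_f|$. Let $A=\inf_g\sup_{f\in\mathcal F}\mathrm{bias}(g,f)$.

Suppose the PL publishes $\mu$ and a function $g$ of bias $B$. Then the estimate $\frac12-\mathbb E[ghy]/(2\mu)$ is within $B/(2\mu)$ of $\mathrm{err}_1(h)$, and $1-g$ serves the complementary group in the same way.

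Definition 1 divides by $\mathbb E g$ instead of $\mu$, which changes the estimate by at most $|\mathbb Eg-\mu|/(2\mu)$. Suppose $\mathcal H$ contains the classifier $h\equiv1$ and $\mathcal F$ contains a constant label, which is how [1] encodes statistical parity. Then $|\mathbb Eg-\mu|\le B$, so $g$ is a $(B/\mu)$-proxy whenever $B<\mu$. Section 4 handles the normalization in general.

**Definition 3 (Value).** Let $V(f)$ be the least blind error minus the least aware error:
$$V(f)=\tfrac12\,\mathbb E\big[|a_f|+|b_f|-|c_f|\big]=\mathbb E\big[\min(|a_f|,|b_f|)\,\mathbf 1[a_fb_f<0]\big].$$
Let $V$ be the supremum of $V(f)$ over mixtures of $\mathcal F$.

**Claim 2 (One Task).** We have $\min_g\mathrm{bias}(g,f)=V(f)$. Consequently $V\le A$.

*Proof.* The minimum of $|(1-\gamma)a-\gamma b|$ over $\gamma\in[0,1]$ is $0$ if $ab\ge0$, and is $\min(|a|,|b|)$ otherwise. This proves the identity. Bias is a seminorm in $f$, so a bound on $\mathcal F$ extends to its mixtures. ∎

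The lower bound does not need all classifiers. For any aware classifier,
$$\mathrm{err}\big(gh^1+(1-g)h^0\big)-\mathrm{err}(h^z)=\tfrac12\,\mathbb E[(z-g)(h^1-h^0)y].\tag{1}$$
So $V\le\sup_f\mathrm{bias}_{\mathcal H}(g,f)$ whenever $\mathcal H$ contains each group's Bayes classifier for each mixture. Similarly, by Claim 1, $V\le2\alpha$ if both groups have $\alpha$-proxies for all classifiers.

**Tools.** We use three standard facts.

**Fact 1 (Stable Laws; see [13]).** For $r\in[1,2]$ there are nonzero symmetric i.i.d. variables $\xi_j$ such that $\sum_jt_j\xi_j$ has the law of $(\sum_j|t_j|^r)^{1/r}\xi_1$ for all real $t_j$. For $r=1$ they are Cauchy, and for $r>1$ they are integrable. Also, for independent standard normals $G_j$, the sum $\sum_jt_j^2/G_j^2$ has the law of $(\sum_j|t_j|)^2/G_1^2$.

**Fact 2 (Uniform Convexity [14]).** In any $L_r$ space with $1<r\le2$, for $\gamma\in[0,1]$,
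$$\|\gamma u+(1-\gamma)v\|^2\le\gamma\|u\|^2+(1-\gamma)\|v\|^2-(r-1)\gamma(1-\gamma)\|u-v\|^2 .$$
The case $\gamma=1/2$ is in [14]. It makes the continuous function $t\mapsto\|v+t(u-v)\|^2-(r-1)t^2\|u-v\|^2$ midpoint convex, which gives the general case.

**Fact 3 (Minimax).** Let $\mathcal G$ be a nonempty convex, $L_2$-closed set of functions $\mathcal X\to[0,1]$. Then
$$\min_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathrm{bias}(g,f)=\sup_{\mathcal Q}\min_{g\in\mathcal G}\mathbb E_{f\sim\mathcal Q}\,\mathrm{bias}(g,f),$$
where $\mathcal Q$ ranges over finitely supported distributions on $\mathcal F$. This is Fan's theorem [17], since $\mathcal G$ is weakly compact and bias is convex and weakly lower semicontinuous in $g$.

## 3 Proxies for an Entire Family of Tasks

It is not enough for $z$ to be useless on each task. Let $\mathcal X$ be a single point, with $p=1/2$, $f_1=z$ and $f_2=1-z$. Both tasks have value zero, but the first needs $g=1$ and the second needs $g=0$. The mixture $(f_1-f_2)/2$, which has value $1/4$, exposes the conflict. Our main theorem says that mixtures expose every such conflict.

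**Theorem 1 (Existence of a Proxy).** For every $\mathcal P$ and every $\mathcal F$,
$$V\le A\le92\sqrt{VU\ln(1/U)} ,$$
where the right side is zero if $U=0$. If $|\mathcal F|=m\ge3$, then also $A\le\sqrt{4eVU\ln m}$.

The idea is that $V(f)$ measures slack in the triangle inequality for real numbers. Averaged over a stable random mixture, it becomes slack in the triangle inequality for an $L_r$ norm on vectors indexed by tasks. Uniform convexity then forces $(a_f(x))_f$ and $(b_f(x))_f$ to be nearly parallel. Their relative lengths define the proxy.

Fix tasks $f_1,\dots,f_n$ with $n\ge3$, allowing repeats, and a probability vector $q$. Write $\|u\|_s=(\sum_jq_j|u_j|^s)^{1/s}$ and $r=1+1/\ln n$. Let $a(x),b(x),c(x)\in\mathbb R^n$ collect the values $a_{f_j}(x)$, $b_{f_j}(x)$, $c_{f_j}(x)$. With $0/0=0$, define
$$g=\frac{\|a\|_r}{\|a\|_r+\|b\|_r},\qquad \omega=\frac{\|a\|_r\|b\|_r}{\|a\|_r+\|b\|_r}.\tag{2}$$
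The quantity $\omega$ increases with both norms, and $\|a\|_r\le p$, $\|b\|_r\le1-p$. Hence $\omega\le p(1-p)$.

Let $\Lambda_j=q_j^{1/r}\xi_j$, where the $\xi_j$ are $r$-stable and scaled so that $\mathbb E|\xi_j|=1$. Let $\pi_q$ be the law of $\Lambda/|\Lambda|_1$ after the distribution of $\Lambda$ is reweighted in proportion to $|\Lambda|_1$.

**Lemma 1.** Let $\bar V=\mathbb E_{\lambda\sim\pi_q}V(f_\lambda)$. For every $X\subseteq\mathcal X$,
$$\mathbb E\big[\mathbf 1_X\|a-gc\|_1\big]\le\sqrt{4e\,\bar V\,\mathbb E[\mathbf 1_X\omega]\ln n}.$$

*Proof.* Put $\Delta=\|a\|_r+\|b\|_r-\|c\|_r\ge0$. By Fact 1, $\mathbb E|\langle\Lambda,u\rangle|=\|u\|_r$ for every $u$. Also $\mathbb E|\Lambda|_1=\sum_jq_j^{1/r}\le n^{1-1/r}\le e$. Hence
$$\mathbb E\Delta=2\,\mathbb E_\Lambda\big[|\Lambda|_1V(f_{\Lambda/|\Lambda|_1})\big]=2\,\mathbb E|\Lambda|_1\cdot\bar V\le2e\bar V .$$

Fix $x$. If $\omega=0$, then $\|a-gc\|_r=0$. Otherwise let $u=a/\|a\|_r$, $v=b/\|b\|_r$ and $s=\|a\|_r+\|b\|_r$. Then
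$$\omega=sg(1-g),\qquad c=s\big(gu+(1-g)v\big),\qquad a-gc=\omega(u-v).$$
By Fact 2 and $1-\sqrt{1-t}\ge t/2$,
$$\Delta=s\big(1-\|gu+(1-g)v\|_r\big)\ge\frac{r-1}2\,\omega\|u-v\|_r^2 .$$
Thus $\|a-gc\|_1^2\le\|a-gc\|_r^2\le2\omega\Delta\ln n$. Take square roots, integrate over $X$, and apply Cauchy–Schwarz. ∎

Lemma 1 and Fact 3 give the bound for $m$ tasks. To remove the dependence on $m$, we show that a small sample of tasks retains a constant fraction of the optimal bias at each $x$, however small that bias is. Appendix A completes the proof.

**Corollary 1 (Unbiased Proxies).** The following are equivalent.

1. Some $g$ has zero bias on every task in $\mathcal F$.
2. Reading $z$ lowers the Bayes error of no mixture.
3. There are a function $\rho(x,z)\ge0$, common to all tasks, and functions $t_f(x)$ such that $f(x,z)=\rho(x,z)\,t_f(x)$ almost surely for each $f\in\mathcal F$.

*Proof.* Theorem 1 and Fact 3 show that 1 and 2 are equivalent. Given 1, take $t_f=c_f$, $\rho(x,1)=g/p$ and $\rho(x,0)=(1-g)/(1-p)$. Given 3, every mixture has $a_fb_f\ge0$, so $V=0$. ∎

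So a label may depend on $z$, but only through a noise level that all tasks share. Conditional independence is the case $\rho\equiv1$.

**Theorem 2 (Tightness).**

1. For every $U\in(0,1/4]$ there are instances with two tasks, arbitrarily small $V>0$, and $A\ge\frac13\sqrt{VU}$.
2. For every $U\in(0,3/16]$ there is an instance with $A\ge U/2$ and $V=O(U/\ln(1/U))$. Hence $A=\Omega(\sqrt{VU\ln(1/U)})$ on that instance.

The proof is in Appendix A. The lower bound in Theorem 1 is an equality for every single task, by Claim 2.

## 4 Proxies from a Restricted Class

Constraints on the proxy create further obstructions. Let $g_f$ be $a_f/c_f$ clipped to $[0,1]$, chosen arbitrarily where $c_f=0$. Then every $g:\mathcal X\to[0,1]$ satisfies
$$\mathrm{bias}(g,f)=V(f)+\mathbb E\big[|c_f|\,|g-g_f|\big].$$
For one task, the extra cost of a constraint such as $\mathbb Eg=\mu$ is therefore a weighted distance from $g_f$ to the constraint set. It is again enough to examine one mixture at a time.

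**Theorem 3 (One Mixture at a Time).** Let $\mathcal G$ be as in Fact 3, and let $B\in(0,1]$. Suppose that for every mixture $f$ of $\mathcal F$, some $g\in\mathcal G$ has $\mathrm{bias}(g,f)\le B$. Then a single $g\in\mathcal G$ satisfies
$$\sup_{f\in\mathcal F}\mathrm{bias}(g,f)\le C\sqrt B\,\ln^3(e/B),$$
where $C$ is a universal constant.

The proof, in Appendix B, shows that a proxy for one Cauchy-weighted mixture is already good for the average task. By Claim 2 and Theorem 2, the exponent $1/2$ is optimal. We obtain a statement in the exact terms of Definition 1.

**Corollary 2.** Let $M\ge1/\mu$ and $\alpha\in(0,1/2]$. Let $\mathcal W$ be a convex, $L_2$-closed set of functions $\mathcal X\to[0,M]$ of mean one. Suppose each mixture of $\mathcal F$ has an $\alpha$-proxy in $\mathcal W$ for all classifiers. Then $\mathcal W$ contains an $O(\sqrt{M\alpha}\ln^3(eM/\alpha))$-proxy for all classifiers and all of $\mathcal F$.

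*Proof.* Keep each member of the group independently with probability $1/(\mu M)$, and move the rest to the complement. The new group has mass $1/M$ and the same error rates. A function $\hat z\in\mathcal W$ is an $\alpha$-proxy exactly when $\hat z/M$ has bias at most $2\alpha/M$ for the new group. Apply Theorem 3 to $\mathcal W/M$. ∎

## 5 Learning a Proxy without a Proxy Class

The proxy (2) uses conditional expectations that may be impossible to learn. We now show that a model of them suffices if it passes three tests.

The PL draws samples $(x,z,y_1,\dots,y_m)$ for $m\ge3$ tasks. It has three resources.

- A cost sensitive classification oracle $CSC(\mathcal H)$, which minimizes weighted error on a sample. Here $\mathcal H$ is a $\pm1$-valued class of VC dimension $d_{\mathcal H}$.
- Any predictor $p_0:\mathcal X\to[0,1]$ of $z$. Write $U_0=\mathbb E[(z-p_0)^2]$. The choice $p_0=0$ gives $U_0=\mu$.
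- A *blind learner*: any procedure that receives a mixture and an aware classifier and returns a blind classifier $\sigma$.

We count as one step each operation on reals, each draw from a fixed one-dimensional distribution, and each evaluation of $p_0$ or of a returned classifier. To sample $\pi_q$, choose $j$ with probability proportional to $q_j^{1/r}$, reweight only the law of $\xi_j$ by $|\xi_j|$, and normalize the resulting $\Lambda$.

The observed vector $Y=\big(z,(zy_j)_j,((1-z)y_j)_j\big)$ lies in the convex set
$$\Omega=\{(p,a,b)\in\mathbb R^{2m+1}: |a_j|\le p,\ |b_j|\le1-p\text{ for all }j\}.$$
The algorithm maintains a model $\phi=(\hat p,\hat a,\hat b):\mathcal X\to\Omega$ of $\mathbb E[Y\mid x]$. Any such model describes a possible joint distribution with the true marginal on $x$, so Lemma 1 applies to it. Let $\hat V(\lambda)$ be the value of the mixture $\lambda$ under the model.

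> **Algorithm 1: Learning a Proxy from a Blind Learner**
>
> **Input:** threshold $v\ge0$, accuracy $\epsilon\in(0,1)$, confidence $\delta$.
>
> Set $\eta=\epsilon/7$, $T=\lceil2\eta^{-2}\ln m\rceil$, $\phi=0$, and $q$ uniform. Every estimate uses fresh samples and has accuracy $\eta$. For $t=1,\dots,T$:
>
> 1. Define $g$ from $\hat a,\hat b,q$ by (2).
> 2. For each $j$, use $CSC(\mathcal H)$ to obtain an estimate $\ell_j\in[0,1]$ of $\mathrm{bias}_{\mathcal H}(g,f_j)$, and $h_j\in\pm\mathcal H$ with $\mathbb E[(z-g)h_jy_j]\ge\mathrm{bias}_{\mathcal H}(g,f_j)-\eta$.
> 3. By sampling from $\pi_q$, find $\lambda$ with $\hat V(\lambda)\ge\mathbb E_{\pi_q}\hat V-\eta$. Set $h^1=\operatorname{sign}\langle\lambda,\hat a\rangle$ and $h^0=\operatorname{sign}\langle\lambda,\hat b\rangle$. Obtain $\sigma$ from the blind learner.
> 4. Form the tests
> $$\begin{aligned}\tau_1&=(1-2p_0,\ 0,\ 0),\\ \tau_2&=\big(0,\ (q_jh_j(1-g))_j,\ (-q_jh_jg)_j\big),\\ \tau_3&=\tfrac12\big(0,\ (h^1-\sigma)\lambda,\ (h^0-\sigma)\lambda\big).\end{aligned}$$
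> If the estimate of some $\mathbb E\langle\tau_i,Y-\phi\rangle$ exceeds $2\eta$ in absolute value, set $\phi\leftarrow\mathrm{Proj}_\Omega(\phi\pm\eta\tau_i/4)$ with the sign of that estimate, and return to step 1.
> 5. If the estimate of $\mathbb E\langle\tau_3,Y\rangle$ exceeds $v+\eta$, stop and output $(\lambda,h^0,h^1,\sigma)$.
> 6. Set $g_t=g$. Multiply each $q_j$ by $e^{\eta\ell_j}$ and renormalize.
>
> **Output:** $\bar g=\frac1T\sum_tg_t$.

**Theorem 4 (A Proxy or a Use for the Sensitive Feature).** Algorithm 1 uses $\mathrm{poly}(m,d_{\mathcal H},1/\epsilon,\ln(1/\delta))$ samples, steps and oracle calls. With probability at least $1-\delta$ it outputs one of the following, where all guarantees hold on the true distribution.

1. A function $\bar g:\mathcal X\to[0,1]$ with
$$\max_j\mathrm{bias}_{\mathcal H}(\bar g,f_j)\le\sqrt{4e(v+\epsilon)(U_0+\epsilon)\ln m}+\epsilon .$$
2. A mixture on which the aware classifier $(h^0,h^1)$ beats the blind learner's reply $\sigma$ by more than $v$ in error.

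The proof is in Appendix C. Conversely, by (1), a function of bias at most $v$ for $h^0$ and $h^1$ supplies a reply that loses by at most $v$. So learning a proxy and blinding aware classifiers reduce to each other.

In particular, suppose that on each mixture some $h\in\mathcal H$ has error within $v_0$ of the aware Bayes error. Take the blind learner to be empirical risk minimization over $\mathcal H$ with accuracy $\epsilon$, and set $v=v_0+\epsilon$. With high probability the second outcome does not occur, so $CSC(\mathcal H)$ alone yields a proxy. For example, $v_0=0$ when $\mathcal H$ consists of halfspaces and $f_j(x,z)=\rho(x,z)\langle\beta_j,x\rangle$. Here both $p$ and $\rho\ge0$ may be unknown and arbitrarily complex.

## 6 Conclusion and Discussion

For expressive downstream classes, an unbiased proxy exists exactly when the sensitive feature improves accuracy on no mixture of the tasks. That is also a setting in which the unconstrained Bayes classifier is already best for both groups. A good proxy can still measure a disparity, and can guide a restricted model toward a better one. It cannot represent a real conflict between the groups' best predictions. Doing that requires more information, such as a task-specific proxy that also reads $y$.

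Some questions remain. Our upper bounds hold for every $\mathcal H$, but a small class may admit a proxy even when $V$ is large. We do not know whether Theorem 3 needs any logarithmic factor. Theorem 4 covers the given tasks and their mixtures, and does not address fresh tasks drawn from a distribution.

## A Missing Material Section 3

### A.1 Proof of Theorem 1

**Lemma 2.** Let $(a_i,b_i)$, for $i\le n$, be i.i.d. real pairs with $t_i:=|a_i|+|b_i|\le1$. Put $d_i(\gamma)=(1-\gamma)a_i-\gamma b_i$ and
$$R=\mathbb Et_1,\qquad D=\min_{\gamma\in[0,1]}\mathbb E|d_1(\gamma)|,\qquad D_n=\min_{\gamma\in[0,1]}\frac1n\sum_i|d_i(\gamma)| .$$
If $(n-1)R\ge2$, then $\mathbb ED_n\ge D/4$.

*Proof.* Let $\gamma_j=|a_j|/t_j$ and $T_{ij}=t_j|d_i(\gamma_j)|$. By independence, $\mathbb ET_{12}\ge RD$.

For every $\gamma\in[0,1]$,
$$t_j|\gamma-\gamma_j|=\big|(1-\gamma)|a_j|-\gamma|b_j|\big|\le|d_j(\gamma)| .$$
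Since $d_i$ is $t_i$-Lipschitz, this gives $T_{ij}\le t_j|d_i(\gamma)|+t_i|d_j(\gamma)|$. Summing at the minimizing $\gamma$,
$$\sum_{i\ne j}T_{ij}\le2nD_n\sum_it_i .$$
Now $\sum_it_i\le2+\sum_{i\ge3}t_i$, and the right side is independent of $T_{12}$. By symmetry and Jensen's inequality,
$$\mathbb ED_n\ge\frac{n-1}2\,\mathbb E\,\frac{T_{12}}{2+\sum_{i\ge3}t_i}\ge\frac{(n-1)RD}{2\,(2+(n-2)R)}\ge\frac D4.\qquad∎$$

*Proof of Theorem 1.* Only the bound involving $\ln(1/U)$ remains. If $U=0$, then $g=p$ has zero bias, so assume $U>0$. Fix a finitely supported $\mathcal Q$ and set
$$R(x)=\mathbb E_{f\sim\mathcal Q}\big[|a_f(x)|+|b_f(x)|\big],\qquad D(x)=\min_{\gamma\in[0,1]}\mathbb E_{f\sim\mathcal Q}|a_f(x)-\gamma c_f(x)| .$$
The smallest minimizer $\gamma^*(x)$ is measurable, and its average bias under $\mathcal Q$ is $\mathbb ED$. By Fact 3 it suffices to bound $\mathbb ED$.

Where $R=0$ we have $D=0$. Partition the rest of $\mathcal X$ into
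$$X_0=\{R\ge U\},\qquad X_k=\{4^{-k}U\le R<4^{1-k}U\}\quad(k\ge1).$$
For a given $k$, draw $n=\lceil2\cdot4^k/U\rceil+1$ tasks independently from $\mathcal Q$. Then $(n-1)R\ge2$ on $X_k$. Since $U\le1/4$, we also have $3\le n\le4^{k+1}/U\le U^{-(k+2)}$.

Form $g$ and $\omega$ by (2), with $q$ uniform on the sample. Averaging over both $x$ and the sample, we claim that
$$\mathbb E[\mathbf 1_{X_k}\omega]\le4^{1-k}U .$$
For $k=0$ this follows from $\omega\le p(1-p)$. For $k\ge1$, uniform weights give $\|u\|_r\le n^{1-1/r}\|u\|_1\le e\|u\|_1$. Hence
$$\omega\le\tfrac14(\|a\|_r+\|b\|_r)\le\|a\|_1+\|b\|_1,$$
whose mean over the sample is $R(x)<4^{1-k}U$.

At each $x$ we have $D_n\le\|a-gc\|_1$. Lemma 2, Lemma 1 and Jensen's inequality now give
$$\mathbb E[\mathbf 1_{X_k}D]\le4\,\mathbb E\big[\mathbf 1_{X_k}\|a-gc\|_1\big]\le16\sqrt e\;2^{-k}\sqrt{k+2}\,\sqrt{VU\ln(1/U)} .$$
Finally, $\sum_{k\ge0}2^{-k}\sqrt{k+2}\le2\sqrt3$ by Jensen's inequality, and $32\sqrt{3e}<92$. ∎

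### A.2 Proof of Theorem 2

In both parts $z$ is independent of $x$, with mean $p\le1/2$ chosen so that $p(1-p)=U$.

**Part 1.** Let $x$ be uniform on $[-1,1]$. Take $f_1=1$ and $f_2=(x+\epsilon z)/2$, where $0<\epsilon\le1$.

For any mixture $f$, the values $f(x,0)$ and $f(x,1)$ have opposite signs only on an interval of length at most $\epsilon$. On that interval $|a_f|\le p\epsilon/2$. So $V\le p\epsilon^2/4\le U\epsilon^2/2$.

For any $g$,
$$\mathrm{bias}(g,f_1)=\mathbb E|p-g|,\qquad \mathrm{bias}(g,f_2)\ge\mathrm{bias}(p,f_2)-\mathbb E|p-g| .$$
Since $\mathrm{bias}(p,f_2)=U\epsilon/2$, we get $A\ge U\epsilon/4\ge\frac13\sqrt{VU}$. As $A>0$, Theorem 1 shows that $V>0$.

**Part 2.** Here $p\le1/4$. Let $L=\lfloor\log_2(1/p-2)\rfloor\ge1$, so that $L=\Theta(\ln(1/U))$. Let $x=(\ell,x_1,x_2,\dots)$ with $\ell$ uniform on $\{1,\dots,L\}$. Given $\ell$, the $x_j$ are independent. Each is a uniform sign with probability $2^{-\ell}$ and is zero otherwise. Define task $j$ by
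$$a_j=p,\qquad b_j=p(1+2^\ell x_j).$$
This is a valid task because $p(1+2^L)\le1-p$.

For every $\ell$ and every $\gamma\in[0,1]$,
$$\mathbb E\big[|a_j-\gamma c_j|\,\big|\,\ell\big]=p\,\mathbb E\big[|1-2\gamma-\gamma2^\ell x_j|\,\big|\,\ell\big]\ge p\big((1-2^{-\ell})|1-2\gamma|+\gamma\big)\ge p/2 .$$
Almost surely the empirical frequencies of the $x_j$ converge to their conditional probabilities. So for every $g$, the average $\frac1n\sum_{j\le n}|a_j-gc_j|$ converges almost surely to a limit of at least $p/2$. Bounded convergence gives $A\ge p/2\ge U/2$.

Now fix a mixture $\lambda$. It has $a=ps$ and $b=p(s+W)$, where $s=\sum_j\lambda_j$ and $W=2^\ell\sum_j\lambda_jx_j$. If $s=0$, its value is zero. Otherwise opposite signs require $|W|>|s|$, so
$$V(f_\lambda)\le p|s|\Pr[|W|>|s|].$$
Put $t_j=|\lambda_j/s|$. Use a union bound for the indices with $2^\ell t_j>1$, and Chebyshev's inequality for the sum over the others. This gives
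$$\Pr\big[|W|>|s|\,\big|\,\ell\big]\le\sum_j\min(2^{-\ell},\,2^\ell t_j^2).$$
Summing two geometric series gives $\sum_\ell\min(2^{-\ell},2^\ell t^2)\le4t$. Therefore $V(f_\lambda)\le4p|\lambda|_1/L\le4p/L$. ∎

## B Missing Material Section 4

**Lemma 3.** Let $\lambda_j=\xi_j/n$, where $\xi_1,\dots,\xi_n$ are independent standard Cauchy variables. Write $\|u\|_1=\frac1n\sum_j|u_j|$. Let $L\ge2$ and $\theta=1-1/L$. For all $d,c\in\mathbb R^n$ with $c\neq0$,
$$\mathbb E\left|\frac{\langle\lambda,d\rangle}{\langle\lambda,c\rangle}\right|^\theta\le O(L^3)\left(\frac{\|d\|_1}{\|c\|_1}\right)^\theta .$$

*Proof.* Assume $d\ne0$. Call a variable half-normal if it is distributed as the absolute value of a standard normal. For half-normal $N,N'$ with any joint law, Hölder's inequality gives
$$\mathbb E(N/N')^\theta\le\big(\mathbb EN^{2L-2}\big)^{\frac1{2L}}\Big(\mathbb E\,(N')^{-1+\frac1{2L-1}}\Big)^{1-\frac1{2L}}=O(\sqrt L)\cdot O(L).\tag{3}$$

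Write $\xi_j=G_j/|G'_j|$ with independent standard normals. Given $G'$, the variable $\langle\lambda,u\rangle$ is centered normal with variance $\sigma_u^2=\sum_j(u_j/n)^2/(G'_j)^2$. For $u\in\{c,d\}$, put
$$N_u=|\langle\lambda,u\rangle|/\sigma_u,\qquad N'_u=\|u\|_1/\sigma_u .$$
Then $N_u$ is half-normal given $G'$. The variable $N'_u$ is a function of $G'$, and is half-normal by Fact 1. Moreover
$$\left|\frac{\langle\lambda,d\rangle}{\langle\lambda,c\rangle}\right|=\frac{\|d\|_1}{\|c\|_1}\cdot\frac{N_d}{N_c}\cdot\frac{N'_c}{N'_d}.$$
Apply (3) to the middle factor conditionally on $G'$, and then to the last factor. ∎

*Proof of Theorem 3.* Fix a finitely supported $\mathcal Q$, and let $D,\gamma^*$ be as in Appendix A.1. Claim 2 gives $V\le B$, so $\mathbb ED=O(\sqrt B)$. Put $S(x)=\mathbb E_{f\sim\mathcal Q}|c_f(x)|\le1$. Every $g$ satisfies
$$\mathbb E_{f\sim\mathcal Q}\,\mathrm{bias}(g,f)\le\mathbb ED+\mathbb E\big[S\,|g-\gamma^*|\big].$$
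Let $L=2+\ln(1/B)$. By Fact 3, it suffices to give a random $g\in\mathcal G$ for which the last term has mean $O(L^3\sqrt B)$.

Draw $n=\lceil1/B\rceil$ tasks from $\mathcal Q$, and independently draw $\lambda$ as in Lemma 3. Let $g\in\mathcal G$ have bias at most $2B$ on the mixture $\lambda/|\lambda|_1$. A finite $B$-net of the coefficient vectors on the support of $\mathcal Q$ makes this choice measurable.

With the vectors $a,b,c$ indexed by the sample, put $d=a-\gamma^*c$ and $\zeta=\langle\lambda,a-gc\rangle$. Then
$$\mathbb E_x|\zeta|\le2B|\lambda|_1,\qquad (g-\gamma^*)\langle\lambda,c\rangle=\langle\lambda,d\rangle-\zeta .$$
Let $E$ be the event that $\max_j|\xi_j|\le n^2$, and let $E_x$ be the event that $\|c(x)\|_1\ge S(x)/2$. We have $|g-\gamma^*|\le1$ and $\min(1,t)\le t^\theta$. So wherever $S>0$,
$$\begin{aligned}S|g-\gamma^*|\le{}&S\,\mathbf 1[\text{not }E_x]+\mathbf 1[\text{not }E]+\mathbf 1\big[E_x,\ |\langle\lambda,c\rangle|<S\sqrt B\big]\\&+\frac{\mathbf 1[E]\,|\zeta|}{\sqrt B}+\mathbf 1[E_x]\,S\left|\frac{\langle\lambda,d\rangle}{\langle\lambda,c\rangle}\right|^\theta .\end{aligned}$$
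We bound the five expectations in turn.

1. The variable $\|c\|_1$ has mean $S$ and variance at most $S/n$. By Chebyshev's inequality the first term contributes at most $4/n\le4B$.
2. Since $\Pr[|\xi_j|>n^2]\le n^{-2}$, the second contributes at most $1/n\le B$.
3. Given tasks for which $E_x$ holds, $\langle\lambda,c\rangle$ is Cauchy with scale at least $S/2$. Its density is at most $2/(\pi S)$, so the third contributes at most $2\sqrt B$.
4. We have $\mathbb E[\mathbf 1[E]\,|\lambda|_1]\le\frac1\pi\ln(1+n^4)=O(L)$. So the fourth contributes $O(L\sqrt B)$.
5. Given $x$ and the tasks, Lemma 3 bounds the mean of the fifth by $O(L^3)\|d\|_1^\theta$. Since $\mathbb E\|d\|_1=\mathbb ED$, Jensen's inequality gives $O(L^3B^{\theta/2})$. This is $O(L^3\sqrt B)$, because $B^{-1/(2L)}\le\sqrt e$.

Their sum is $O(L^3\sqrt B)$. ∎

## C Missing Material Section 5

*Proof of Theorem 4.* Call one execution starting at step 1 a *pass*. Suppose first that every estimate and selection meets its stated accuracy.

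**Number of passes.** Each test has Euclidean norm at most $2$ at every $x$. At an update, $\mathbb E\langle\tau_i,Y-\phi\rangle$ has the sign of its estimate and magnitude greater than $\eta$. Since $Y\in\Omega$, projection does not increase the distance to $Y$. So the mean squared Euclidean distance from $\phi$ to $Y$ falls by at least $\eta^2/2-\eta^2/4=\eta^2/4$. It starts at no more than $m+1$. Hence there are at most $P=T+4(m+1)/\eta^2$ passes. We halt the algorithm if it exceeds this number.

**Accuracy and cost.** Given the past, all functions tested on a fresh sample are fixed and bounded. Step 2 follows from VC uniform convergence, with two oracle calls per task. For step 3, draw $O(\eta^{-2}\ln(P/\delta))$ mixtures, estimate each $\hat V(\lambda)$ to within $\eta/3$, and keep the best. Hoeffding's inequality justifies this selection and the estimates in steps 4 and 5. A union bound over the passes gives failure probability at most $\delta$ with polynomially many samples. The model and the functions $g_t$ are evaluated at a new $x$ by replaying at most $P$ passes.

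**A completed round.** Let $\hat c=\hat a+\hat b$. On the mixture $\lambda$,
$$\mathbb E\langle\tau_3,Y\rangle=\mathrm{err}(\sigma)-\mathrm{err}(h^z).$$
So stopping at step 5 gives the second outcome. Otherwise this quantity is at most $v+2\eta$, and each test has $|\mathbb E\langle\tau_i,Y-\phi\rangle|\le3\eta$.

The third test gives
$$\hat V(\lambda)\le\tfrac12\,\mathbb E\big[|\langle\lambda,\hat a\rangle|+|\langle\lambda,\hat b\rangle|-\sigma\langle\lambda,\hat c\rangle\big]=\mathbb E\langle\tau_3,\phi\rangle\le v+5\eta,$$
so $\mathbb E_{\pi_q}\hat V\le v+6\eta$.

Since $(\hat p-p_0)^2\ge0$, the first test gives
$$\mathbb E[\hat p(1-\hat p)]\le\mathbb E[\hat p(1-2p_0)+p_0^2]\le\mathbb E[z(1-2p_0)+p_0^2]+3\eta=U_0+3\eta .$$

The second test and Lemma 1, applied to the model, then give
$$\begin{aligned}\sum_jq_j\,\mathrm{bias}_{\mathcal H}(g_t,f_j)&\le\mathbb E\langle\tau_2,Y\rangle+\eta\le\mathbb E\|\hat a-g_t\hat c\|_1+4\eta\\&\le\sqrt{4e(v+6\eta)(U_0+3\eta)\ln m}+4\eta .\end{aligned}\tag{4}$$

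**Averaging.** Exponential weights with rate $\eta$ and gains in $[0,1]$ has regret at most $\ln m/\eta+\eta T/8$ [18, Theorem 2.2]. This is at most $\eta T$. Each $\ell_j$ is within $\eta$ of the bias it estimates. So for every $j$, the average $\frac1T\sum_t\mathrm{bias}_{\mathcal H}(g_t,f_j)$ exceeds the right side of (4) by at most $3\eta$. Bias is convex in $g$ and $7\eta=\epsilon$, so $\bar g$ satisfies the first outcome. ∎
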